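# A SHORT PROOF OF FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural network can realize one function with many different weights, and methods that learn from weights need to know which of them to identify. For Mixture-of-Experts layers with ReLU experts, the paper *Equivariant Metanetworks for Mixture-of-Experts Weights* gives the answer. Under explicit nondegeneracy assumptions, the function determines the gate and the active experts, up to a permutation and a common translation of the gating scores. We give a short, self-contained proof of this result for dense gating and for Top-$K$ gating with $K\ge2$, with no additional assumptions. In the dense case, one comparison of lowest exponents recovers the number of experts, the gating weights, the biases and the expert functions together. The sparse case follows from the dense one by continuity of the gap between the two largest scores.

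## 1 INTRODUCTION

The weights of a neural network contain more information than the function they compute. Two weight configurations with the same input–output map are called *functionally equivalent*. Describing this relation is a prerequisite for designing metanetworks, which take other networks as input and should respect their symmetries (Navon et al., 2023). For multilayer perceptrons the question goes back to Hecht-Nielsen (1990), and Fefferman & Markel (1993) answered it for generic tanh networks.

For Mixture-of-Experts (MoE) models (Jacobs et al., 1991; Shazeer et al., 2017), the statistical literature establishes identifiability from the conditional distribution of a response (Jiang & Tanner, 1999; Nguyen et al., 2023; 2024). It also treats the regression function when the experts satisfy a linear independence condition (Nguyen et al., 2025). A deterministic layer reveals only a weighted mean, however, and distinct ReLU experts may be linearly dependent. In the neighboring setting of attention, Konda (2026) studies identifiability through the primality of softmax denominators. No factorization theory is needed below.

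The results we reprove are Theorems 3.1 and 3.4 of *Equivariant Metanetworks for Mixture-of-Experts Weights* (Anonymous, n.d.), which we call the *source paper*. Tran et al. (2025) give closely corresponding theorems, based on the same two ingredients: independence of exponentials and piecewise affineness of ReLU networks. We know of no other proofs. In the dense case, the source paper matches the gating vectors one at a time, by an induction with three cases. It then argues separately for the number of experts, the expert functions and the biases. In the sparse case, it joins local matchings through linear relations among the gating vectors.

**Contributions.** We replace both matching arguments.

1. Section 2 fixes the notation and recalls the group action.
2. Section 3.1 and Appendix A treat dense gating. The induction and the three arguments after it reduce to a single identity, $P(\widehat Q-Q)=(\widehat P-P)Q$.
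3. Section 3.2 and Appendix B treat sparse gating. A connectedness argument gives one translation for all the scores. It also covers a reflection that the earlier proof leaves unaddressed.

Several ideas are taken from the source paper: clearing the softmax denominators, comparing coefficients of exponentials, and aligning the smallest gating vectors. So are viewing a sparse layer locally as a dense one and using linear independence to prescribe the ranking of the scores. Independence of exponentials and additivity of lowest exponents are classical, and we prove the forms we use.

## 2 WEIGHT SPACE OF MIXTURE-OF-EXPERTS AND ITS SYMMETRIES

### 2.1 Background on Mixture-of-Experts

**Mixture-of-Experts.** A weight configuration $\theta$ with $n$ experts specifies, for $i=1,\dots,n$, an affine *score* and an *expert* $E_i\colon\mathbb R^D\to\mathbb R^D$:

$$\ell_i(x)=w_i\cdot x+b_i,\qquad E_i(x)=\sigma\big(xW^{(A,i)}+b^{(A,i)}\big)W^{(B,i)}+b^{(B,i)}.$$

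Here $\sigma$ is the ReLU. Our $n,w_i,b_i$ are the source paper's $n_e,W^{(G,i)},b^{(G,i)}$. The dense layer computes

$$\mathrm{MoE}(x;\theta)=\frac{\sum_{i=1}^n e^{\ell_i(x)}E_i(x)}{\sum_{i=1}^n e^{\ell_i(x)}}.\tag{1}$$

**Sparse Mixture-of-Experts.** For $K\le n$, let $T(x)$ be the set of indices of the $K$ largest scores at $x$, with ties resolved in favor of smaller indices. Restricting both sums in (1) to $T(x)$ defines $\mathrm{SMoE}(x;\theta)$. We write $\Omega$ for the set of inputs at which all $n$ scores are different.

### 2.2 Group Action on the Weight Space

A permutation $\tau\in\mathrm S_n$ and an affine function $\gamma(x)=\gamma_W\cdot x+\gamma_b$ act on the weights by

$$(\ell_i,E_i)_{i=1}^n\longmapsto(\ell_{\tau(i)}+\gamma,\;E_{\tau(i)})_{i=1}^n.\tag{2}$$

This reorders the two sums in (1) and multiplies both by $e^\gamma$, so it preserves the MoE map. It also preserves the SMoE map on $\Omega$, because a common shift does not change the ranking of the scores.

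## 3 FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS

The two theorems are converses to this invariance. Throughout, hats mark the objects belonging to a second configuration $\widehat\theta$, which has $\widehat n$ experts.

### 3.1 Functional Equivalence under Dense Gating

**Theorem 3.1** (Functional equivalence in MoE). *Let $U\subseteq\mathbb R^D$ be nonempty and open, and let $\mathrm{MoE}(\cdot;\theta)=\mathrm{MoE}(\cdot;\widehat\theta)$ on $U$. Assume that, in each of the two models:*

- **(D1)** *the experts are pairwise distinct as functions on $U$;*
- **(D2)** *the differences $w_i-w_j$, over ordered pairs $(i,j)$ with $i\ne j$, are pairwise distinct.*

*Then $n=\widehat n$, and there are $\tau\in\mathrm S_n$ and an affine function $\gamma$ such that, for every $i$,*

$$\widehat\ell_i=\ell_{\tau(i)}+\gamma\ \text{ on }\mathbb R^D,\qquad \widehat E_i=E_{\tau(i)}\ \text{ on }U.$$

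The case $U=\mathbb R^D$ is the source paper's Theorem 3.1. The proof, in Appendix A, translates both gates so that their smallest gating vector is $0$. If the gates still differ, one of them must contain nonzero vectors $r$, $s$ and $r+s$, which (D2) forbids.

### 3.2 Functional Equivalence under Sparse Gating

Following the source paper, call two functions on $\mathbb R^D$ *strongly distinct* if they differ on a dense set.

**Theorem 3.2** (Functional equivalence in SMoE). *Let $2\le K\le\min(n,\widehat n)$, and let $\mathrm{SMoE}(\cdot;\theta)=\mathrm{SMoE}(\cdot;\widehat\theta)$. Assume that, in each of the two models:*

- **(S1)** *the experts are pairwise strongly distinct;*
- **(S2)** *the consecutive differences $w_{i-1}-w_i$ are linearly independent.*

*Then $n=\widehat n$, and there are $\tau\in\mathrm S_n$ and an affine function $\gamma$ such that, for every $i$,*

$$\widehat\ell_i=\ell_{\tau(i)}+\gamma\ \text{ on }\mathbb R^D,\qquad \widehat E_i(x)=E_{\tau(i)}(x)\ \text{ whenever }x\in\Omega\text{ and }\tau(i)\in T(x).$$

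This is the source paper's Theorem 3.4. The proof is in Appendix B. Theorem 3.1 supplies a translation near each input without ties. We show that this translation is the same throughout the convex region where expert 1 ranks first, and that every expert is active somewhere in that region.

### 3.3 Remarks on the Proofs

The table compares the arguments with Appendices B and C of the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Separate the exponentials | Induction in the field of meromorphic functions on $\mathbb C^D$ | Growth along one real line |
| Handle the ReLU | Polytope partitions, a dense open cover, extension by continuity | A ReLU network is affine at the start of every ray |
| Match the gating vectors | Induction with three cases | One comparison of lowest exponents |
| Match the expert count, experts and biases | Three further arguments | Read off from $Q=\widehat Q$ and $P=\widehat P$ |
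| Join the sparse regions | Linear relations among triples of gating vectors | The top index is constant on a convex set |

The architecture of the experts enters only through the second row. Both proofs therefore apply unchanged to ReLU experts of any widths and depths.

## 4 CONCLUSION

Functional equivalence in dense MoE layers is governed by one additive relation among lowest exponents, and the sparse case follows by continuity. Like the source paper, we leave aside Top-1 gating, where rescaling the scores is a further symmetry, and the symmetries inside individual experts.

## REFERENCES

Anonymous. *Equivariant Metanetworks for Mixture-of-Experts Weights.* Manuscript, n.d.

C. Fefferman and S. Markel. Recovering a feed-forward net from its output. *NIPS*, 1993.

R. Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. In *Advanced Neural Computers*, 1990.

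R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3(1), 1991.

W. Jiang and M. A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 12(9), 1999.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

A. Navon, A. Shamsian, I. Achituve, E. Fetaya, G. Chechik, and H. Maron. Equivariant architectures for learning in deep weight spaces. *ICML*, 2023.

H. Nguyen, T. Nguyen, and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023.

H. Nguyen, P. Akbarian, F. Yan, and N. Ho. Statistical perspective of top-K sparse softmax gating mixture of experts. *ICLR*, 2024.

H. Nguyen, N. Ho, and A. Rinaldo. Convergence rates for softmax gating mixture of experts. arXiv:2503.03213, 2025.

N. Shazeer, A. Mirhoseini, K. Maziarz, A. Davis, Q. Le, G. Hinton, and J. Dean. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

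V.-H. Tran, V.-H. Trinh, K. V. Bui, and T. M. Nguyen. On linear mode connectivity of Mixture-of-Experts architectures. *NeurIPS*, 2025. arXiv:2509.11348.

# APPENDIX

## A FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS

### A.1 An Auxiliary Result on Exponential Sums

Fix a nonempty open set $U\subseteq\mathbb R^D$. Call a scalar- or vector-valued function $f$ on $U$ *ray-affine* if, for all $x\in U$ and $v\in\mathbb R^D$, the map $z\mapsto f(x+zv)$ is affine on some interval $[0,\varepsilon]$ with $\varepsilon>0$. Affine functions have this property, and linear combinations preserve it. So does the ReLU, since an affine function of $z$ has constant sign for small $z>0$. Hence every expert is ray-affine.

An *exponential sum* is a function on $U$ of the form

$$F(x)=\sum_{u\in\mathbb R^D}e^{u\cdot x}F_u(x),$$

with ray-affine *coefficients* $F_u$, only finitely many of which are nonzero.

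**Lemma A.1.** *An exponential sum determines its coefficients.*

*Proof.* By subtracting and taking coordinates, it suffices to show that a scalar sum $F=0$ has $F_u(x)=0$ for all $u$ and all $x\in U$. Fix $x$, and choose $v$ so that the numbers $u\cdot v$ are distinct for the finitely many $u$ that occur. For small $z\ge0$ we have $F_u(x+zv)=F_u(x)+c_uz$ with constants $c_u$, so

$$\sum_u e^{u\cdot x}\,\big(F_u(x)+c_uz\big)\,e^{(u\cdot v)z}=0.$$

The left side is analytic in $z$, so it vanishes for all real $z$. If any term were not identically zero, the one with the largest $u\cdot v$ among such terms would dominate as $z\to+\infty$. Thus every term vanishes, and $F_u(x)=0$. $\square$

Order $\mathbb R^D$ lexicographically. This is a total order compatible with addition. For $F\ne0$, let $\operatorname{ord}F$ be the least $u$ for which $F_u$ is not the zero function. If $G\ne0$ is an exponential sum with constant scalar coefficients, then the lowest coefficient of $FG$ is the product of the two lowest coefficients. Therefore

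$$FG\neq0\qquad\text{and}\qquad\operatorname{ord}(FG)=\operatorname{ord}F+\operatorname{ord}G.\tag{3}$$

### A.2 Proof of Theorem 3.1

*Proof.* We write the two maps as normalized fractions and then show that their denominators are equal.

**Step 1.** In each model the gating vectors are distinct, since $w_i=w_j$ would give $w_i-w_j=w_j-w_i$, contrary to (D2). Applying (2) to either model affects neither the hypotheses nor the conclusion. We may therefore list the smallest gating vector first and subtract its score from all scores. Then $\ell_1=\widehat\ell_1=0$, and all elements of

$$A=\{w_2,\dots,w_n\},\qquad \widehat A=\{\widehat w_2,\dots,\widehat w_{\widehat n}\}$$

are lexicographically positive. Define exponential sums on $U$ by

$$Q=\sum_i e^{\ell_i},\qquad P=\sum_i e^{\ell_i}(E_i-E_1),\qquad \widehat Q=\sum_j e^{\widehat\ell_j},\qquad \widehat P=\sum_j e^{\widehat\ell_j}(\widehat E_j-E_1).$$

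The two MoE maps are $E_1+P/Q$ and $E_1+\widehat P/\widehat Q$, so $P\widehat Q=\widehat PQ$. Comparing the coefficients at $u=0$ gives $\widehat E_1=E_1$ on $U$. By (D1), it follows that

$$P_u\ne0\iff u\in A,\qquad\qquad \widehat P_u\ne0\iff u\in\widehat A.\tag{4}$$

**Step 2.** Suppose that $Q\ne\widehat Q$. Since $Q_0=\widehat Q_0=1$, the exponent $s=\operatorname{ord}(\widehat Q-Q)$ lies in $A\cup\widehat A$. By (4), one of $P,\widehat P$ is then nonzero, and so both are, because $P/Q=\widehat P/\widehat Q$. Put $r=\operatorname{ord}P\in A$. Subtracting $PQ$ from both sides of $P\widehat Q=\widehat PQ$ gives

$$P\,(\widehat Q-Q)=(\widehat P-P)\,Q.\tag{5}$$

By (3) the left side is nonzero, so $t=\operatorname{ord}(\widehat P-P)$ is defined, and $t\in A\cup\widehat A$ by (4). As $\operatorname{ord}Q=0$, taking orders in (5) yields

$$r+s=t.$$

Both $r$ and $s$ are positive, so both are less than $t$. Below $t$ the coefficients of $P$ and $\widehat P$ agree, so (4) puts $r$ and $s$ in $A\cap\widehat A$. One of the two models therefore has all of $0,r,s,t$ among its gating vectors. But $t-s=r-0\neq0$ and $(t,s)\ne(r,0)$, which contradicts (D2).

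Hence $Q=\widehat Q$, and consequently $P=\widehat P$. By Lemma A.1, the first equality says that the two models have the same gating vectors $w_i$ with the same coefficients $e^{b_i}$. In particular $n=\widehat n$. The second says that the corresponding coefficients $e^{b_i}(E_i-E_1)$ agree, so the corresponding experts agree on $U$. $\square$

*Remark* A.2 (The role of (D2)). Without (D2), the relation $r+s=t$ can occur. For $D=1$,

$$\frac{1\cdot0+e^x\cdot1}{1+e^x}=\frac{1\cdot0+2e^x\cdot\frac12+e^{2x}\cdot1}{1+2e^x+e^{2x}}.$$

This equates a model with constant experts $0,1$ and a model with constant experts $0,\frac12,1$. Here $r=s=1$ and $t=2$. The example also shows why (D2) must range over ordered pairs, as it does in the source paper. If the three gating vectors are listed as $1,0,2$, their differences with $i<j$ are distinct. The condition printed with $i<j$ in Tran et al. (2025, Theorem 4.1) should therefore be read as (D2).

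## B FUNCTIONAL EQUIVALENCE IN SPARSE MIXTURE-OF-EXPERTS

*Proof of Theorem 3.2.* We apply Theorem 3.1 locally, find one translation that serves all the scores, and then match the experts.

**Step 1.** Assumption (S2) says that the gating vectors of each model are affinely independent. Thus $w_i-w_j=w_k-w_l$ with $i\ne j$ forces $(i,j)=(k,l)$, and every subfamily satisfies (D2). Also, $R=\Omega\cap\widehat\Omega$ is the complement of finitely many hyperplanes, so it is dense.

Let $x\in R$. On a small ball around $x$ the sets $T$ and $\widehat T$ are constant, so both maps are dense mixtures of $K$ experts there. By (S1), they satisfy (D1) on this ball. Theorem 3.1 gives a bijection $\tau_x\colon\widehat T(x)\to T(x)$ and an affine function $\gamma_x$ such that

$$\widehat\ell_j=\ell_{\tau_x(j)}+\gamma_x\ \text{ on }\mathbb R^D,\qquad \widehat E_j(x)=E_{\tau_x(j)}(x)\qquad\text{for all }j\in\widehat T(x).\tag{6}$$

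The top $K$ scores of the two models at $x$ differ by the common shift $\gamma_x(x)$. So $\tau_x$ preserves ranks: it sends the first-ranked index to the first-ranked index, the second to the second, and so on.

**Step 2.** The *margin* of a model is its largest score minus its second largest, which is zero at a tie for first place. It is a continuous function of the input. Since $K\ge2$, the two margins agree on $R$ by (6), and hence everywhere.

By (S2), the $n-1$ numbers $\ell_1(x)-\ell_i(x)$, $i\geq 2$, can be given arbitrary values by choosing $x$. In particular, the convex set

$$C=\{x:\ \ell_1(x)>\ell_i(x)\text{ for all }i\ge2\}$$

is nonempty. The common margin is positive on $C$, so the second model has a unique first-ranked index at each point of $C$. This index is locally constant, and $C$ is connected, so it takes a single value $m$. For every $x\in C\cap R$ we then have $\tau_x(m)=1$, and so

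$$\gamma_x=\widehat\ell_m-\ell_1=:\gamma.$$

For each $k\ge2$, the open set where $\ell_1$ is strictly first and $\ell_k$ is strictly second is likewise nonempty. It therefore contains a point $x\in C\cap R$. There $1,k\in T(x)$, so (6) shows that $\ell_1+\gamma$ and $\ell_k+\gamma$ are scores of the second model. Thus

$$\{\ell_1+\gamma,\dots,\ell_n+\gamma\}\subseteq\{\widehat\ell_1,\dots,\widehat\ell_{\widehat n}\}.$$

This gives $n\le\widehat n$, and exchanging the models gives $n=\widehat n$. The inclusion is therefore an equality: there is $\tau\in\mathrm S_n$ with $\widehat\ell_i=\ell_{\tau(i)}+\gamma$ for all $i$.

**Step 3.** It follows that $\Omega=\widehat\Omega=R$ and that $\tau$ preserves ranks at every $x\in\Omega$. So if $\tau(i)\in T(x)$, then $i\in\widehat T(x)$ and $\tau(i)=\tau_x(i)$. Now (6) gives $\widehat E_i(x)=E_{\tau(i)}(x)$. $\square$

*Remark* B.1 (Reflected gates). To join its local matchings, the source paper derives the relation

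$$\widehat w_1-\widehat w_2=(\widehat w_{t_1}-\widehat w_{s_1})-(\widehat w_{t_2}-\widehat w_{s_2})$$

(its Equation 126) and concludes that $t_1=1$, $t_2=2$ and $s_1=s_2$. The relation also has the solution $t_1=t_2$, $s_1=2$, $s_2=1$. This solution corresponds to the reflected gate $(\widehat w_1,\widehat w_2,\widehat w_3)=(-w_2,-w_1,-w_3)$, in which every pair of gating vectors is a translate of an original pair. For $K=2$, matching pairs up to translation is therefore not enough. Step 2 excludes the reflection because it also keeps track of which index ranks first.
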